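\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\one}{\texttt{ONE}\xspace}
\newcommand{\all}{\texttt{ALL}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\begin{document}

\title{Sharp Efficiency Bounds for Calibrated Ad Auctions\\
with Informed, Strategic Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Click-through-rate (CTR) predictions that are calibrated on the ads an
auction serves can be very inefficient when bids are truthful. However,
calibration makes an advertiser's prices depend on which impressions she
wins, so truthful bidding need not be optimal. We determine what happens
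when advertisers respond. We assume that each advertiser is calibrated by
her own correction factor, has one value per click, knows her CTRs, and can
bid separately on each query. Let $R$ be the spread of the base predictor's
multiplicative errors over one advertiser's ads. Bids and queries may
carry arbitrary information about CTRs.

In a single-slot auction with truthful bids, every calibrated outcome can
lose a factor $\Omega(\sqrt R)$ of the optimal value. In price-taking
equilibrium, we show that the worst-case factor is exactly
$(1+o(1))\ln R/\ln\ln R$. The same bound holds in the second-price auction
for no-regret advertisers who do not overbid and know their CTRs only up to
a constant factor. We then classify calibration rules that weight
impressions by a function of their price. The equilibrium loss is bounded
if and only if the weight is within constant factors of the price, and it
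vanishes if and only if the weight is proportional to the price.
\end{abstract}

\section{Introduction}

A predictor whose outputs drive decisions is usually calibrated on the
cases it selects, since these are the cases with observed outcomes. In a
search ad auction, ads are ranked by bid times predicted CTR, and the
predictions are then corrected until they match the clicks on the winners.

McMahan and Muralidharan~\cite{mm} showed that this loop can go wrong. It
may have no fixed point, and its fixed points may all be inefficient. They
obtained guarantees by assuming that bids and queries say nothing about
CTRs beyond what the predictor already knows. Throughout, they took bids to
equal values, and they judged it unlikely that advertisers could inject
information by adjusting bids query by query.

The case for truthful bidding treats the predictions as fixed. Once the
predictions are calibrated, it no longer applies. An advertiser who
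withdraws from queries where her CTR is overestimated raises her correction
factor, and so lowers her cost per click everywhere else. She can also buy
cheap, frequently clicked impressions in order to get a discount on
expensive ones. The first response tends to repair the allocation, and the
second tends to distort it. Both are open to a bidding agent that has data
the predictor lacks.

This raises two questions. 1) How efficient is a calibrated auction once
informed advertisers take the calibration into account? 2) Can calibration
be defined so that their response makes the auction fully efficient?

\paragraph{Outline and Summary of Results}
Section~\ref{sec:model} gives the model. An arbitrary base predictor, which
may pool data across advertisers, is multiplied by one correction factor
per advertiser. Each advertiser has a single value per click, knows her
CTRs, and bids separately on each query. The parameter $R$ measures how
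much the ratio of true to base-predicted CTR varies over one advertiser's
ads.

Section~\ref{sec:all} treats threshold selection with bucketed predictions.
If each bucket belongs to one advertiser, strategic bidding restores full
efficiency.

Section~\ref{sec:one} treats the single-slot auction and contains the main
result. Truthful bids can lose a factor $\sqrt R/5$ at every calibrated
outcome. Price-taking equilibria exist if we allow lotteries and clear the
market on average. All of them are within a factor
$(1+o(1))\ln R/\ln\ln R$ of the allocation that knows every CTR, and on
some instances none is better. The bound extends to the second-price
auction with no-regret advertisers who do not overbid.

Section~\ref{sec:cond} considers all ways of weighting the calibration data
by price. It characterizes those with bounded loss and those with no loss.
The lossless rule asks that each advertiser's predicted \emph{spend} equal
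her actual spend. We give an online version of it for CTRs bounded away
from zero, which needs no IID assumption.

\paragraph{Related Work}
The closest work is \cite{mm}, from which we take the two selection
mechanisms and the notion of self-calibration. Related fixed points appear
as valuation equilibria~\cite{js07} and in performative prediction, where
calibration is achievable but can be of little use~\cite{perdomo}. Jehiel
and Satpathy~\cite{js26} show that a decision-maker who pools alternatives
into classes cannot in general recover the best ranking by reweighting her
feedback. In their model the alternatives do not bid. In ours they do, and
one reweighting succeeds.

Work on calibrated click-through auctions~\cite{bdpz,du} lets an informed
auctioneer design calibrated signals. There, the calibration constraint
does not depend on what the bidders win. Efficiency bounds for sponsored
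search~\cite{gsp} take quality scores as exogenous. Our upper bounds use
the deviate-and-sum method of smoothness proofs~\cite{rough,st}.

Agarwal, Athey and Yang~\cite{aay} observed that advertisers can skew bids
to exploit a platform's estimates, and Goel and Munagala~\cite{gm} let
informed advertisers bid per impression. The idea of steering per-click or
per-action charges toward per-impression charges is due to Immorlica et
al.~\cite{ijmt} and Nazerzadeh et al.~\cite{nsv}. Our lossless rule applies
that idea, and our online rule generalizes a click-based estimator
of~\cite{ijmt}. To our knowledge, the equilibrium bounds for calibration on
served ads and the classification of weightings are new.

\section{Problem Formalization}\label{sec:model}

There are finitely many queries $q$, with volumes $m_q>0$, and finitely
many advertisers $a$, with values per click $v_a>0$. An ad $i$ belongs to
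one advertiser and one query, and an advertiser has at most one ad per
query. The ad has a true CTR $p_i\in(0,1]$ and a base prediction $g_i>0$.
We write $m_i$ and $v_i$ for the volume of its query and the value of its
advertiser.

The platform gives advertiser $a$ a correction $f_a$ and predicts $f_ag_i$
for her ad $i$ (without clipping at $1$). An advertiser who is calibrated
separately on several buckets is modeled as several advertisers. Taking
$g\equiv1$ thus gives the prediction maps of~\cite{mm}, in the case where
no bucket mixes advertisers. All our lower bounds have $g\equiv1$.

Let $r_i=p_i/g_i$. An instance has \emph{spread at most $R$} if
$r_i\le Rr_j$ whenever $i$ and $j$ have the same advertiser.

The \emph{score} of an ad is its bid times its prediction. As
in~\cite{mm}, there are two mechanisms.
\begin{description}
\item[\one:] The ad with the highest score is shown.
\item[\all:] Every ad with score at least $1$ is shown, at a cost of $1$
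per impression.
\end{description}

\paragraph{Prices and Plans}
The \emph{price} $s_q\ge0$ of a query is the score needed to be shown on
it. We write $s_i$ for the price of ad $i$'s query. A shown ad pays
$s_i/(f_ag_i)$ per click, the least bid that reaches this score.

Fix an advertiser and drop the subscript $a$. A \emph{plan} $x$ specifies
the fraction $x_i\in[0,1]$ of the impressions that she wins with each of
her ads. Put
\[
 y_i=m_ig_ix_i,\qquad c_i=s_i/g_i .
\]
These are the predicted clicks and the cost per click before correction.
The value of the plan and the total price of its impressions are
\[
 V=v\sum_i m_ix_ip_i=v\sum_i y_ir_i,\qquad
 S=\sum_i m_ix_is_i=\sum_i y_ic_i .
\]

\paragraph{Calibration}
A \emph{weighting} is a function $w:[0,\infty)\to[0,\infty)$ that is
positive on $(0,\infty)$. With $w_i=w(c_i)$, the correction $f$ is
\emph{self-calibrated} for a plan if
\[
 \sum_i m_ix_iw_i\,(p_i-fg_i)=0 .
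\]
\emph{Standard calibration}, the notion of~\cite{mm}, is $w\equiv1$.
\emph{Spend calibration} is $w(c)=c$. We interpolate with
$w(c)=c^\gamma$, where $0^0=1$. Define
\[
 A=\sum_i y_iw_i,\qquad B=\sum_i y_ir_iw_i,\qquad M=\sum_i y_ir_ic_i .
\]
If $A>0$, the self-calibrated correction is $f=B/A$, and the advertiser
pays
\begin{equation}\label{eq:pay}
 \Pay=\sum_i m_ix_ip_i\,\frac{s_i}{fg_i}=\frac Mf=\frac{MA}{B}.
\end{equation}
If $A=0$, everything she wins is free, and we set $f=\min_i r_i$ and
$\Pay=0$. In both cases $f$ lies between her smallest and largest $r_i$, so
\begin{equation}\label{eq:crude}
 S/R\le\Pay\le RS .
\end{equation}
Her utility is $V-\Pay$, and a plan is \emph{optimal} if it maximizes
utility at the given prices. The empty plan has utility $0$, so optimal
plans have $\Pay\le V$.

Note that $\Pay\le M/\min_i r_i$, and that $M=0$ whenever $A=0$. Hence
$\Pay$ is continuous in $x$, and optimal plans exist. If $w$ is continuous,
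then $\Pay$ is jointly continuous in $x$ and the prices.

\paragraph{Equilibrium and Efficiency}
Under \one, an \emph{equilibrium} consists of prices and, for each
advertiser, a finite lottery over optimal plans. The mean plans $\bar x$
must clear the market:
\[
 \sum_{i\text{ on }q}\bar x_i\le1,\qquad\text{with equality if }s_q>0 .
\]
So advertisers take prices as given but anticipate their own corrections.
Each plan in a lottery is calibrated separately. Lotteries and clearing on
average are the usual large-market treatment of nonconvex
preferences~\cite{aumann}. Section~\ref{sec:game} analyzes the auction game
itself.

The value generated is $\EV=\sum_a\E[V_a]$. Our benchmark is
\[
 \OPT=\sum_q m_q\max_{i\text{ on }q}v_ip_i ,
\]
which is at least the value generated by any predictions, calibrated or
not. Let $\Gamma_w(R)$ be the least number such that
$\OPT\le\Gamma_w(R)\,\EV$ in every equilibrium of every instance of spread
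at most $R$. Market clearing gives
\begin{equation}\label{eq:clear}
 \sum_q m_qs_q=\sum_a\E[S_a].
\end{equation}

Our examples use \emph{rivals}, meaning advertisers with a single ad, which
has $p=g=1$. A rival has $f=1$ and $\Pay=S$. Given one advertiser and any
prices, we can \emph{support} those prices by adding a rival of value $s_q$
to each query with $s_q>0$. The rivals are then indifferent among all
plans. So any optimal plan of the advertiser, with the rivals taking the
remainder, is an equilibrium.

\paragraph{Questions}
\begin{description}\itemsep -1pt
\item[Q1] Do self-calibrated equilibria exist?
\item[Q2] How efficient are they under standard calibration?
\item[Q3] Which weightings make the loss bounded, and which remove it?
\item[Q4] Can a lossless weighting be run online from observed clicks?
\end{description}

\section{Mechanism \all: A Common Price}\label{sec:all}

Under \all every ad has price $1$, and ads do not compete. The value
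generated is $\sum_i m_ix_i(v_ip_i-1)$. Here Q1 and Q2 have simple answers.

\begin{proposition}
Let $g\equiv1$. Under \all with standard calibration, any choice of optimal
plans maximizes the value generated.
\end{proposition}

\begin{proof}
All $c_i$ and $w_i$ equal $1$, so $M=B$ and \eqr{pay} gives
$\Pay=\sum_i m_ix_i$. Each advertiser's utility is therefore her own
contribution to the value generated.
\end{proof}

To carry out an optimal plan, the advertiser bids $1/\min_jp_j$ on her ads
with $vp_i>1$ and bids $0$ on the rest. From any initial $f\ge\min_jp_j$,
recalibration then reaches a fixed point in one step.

The proof also allows values that differ between ads. For instance, the
example of~\cite{mm} with no fixed point has two ads, with (CTR, value)
pairs $(0.7,4)$ and $(0.1,2)$. An advertiser who owns both withdraws the
second, and $f=0.7$ is self-calibrated and efficient.

\section{Mechanism \one: Competing for One Slot}\label{sec:one}

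When prices vary between queries, $\Pay$ and $S$ no longer agree. We begin
with the truthful baseline, and then answer Q1 and Q2.

\paragraph{Truthful bids can lose a polynomial factor}
Let $g\equiv1$ and use standard calibration. There are two advertisers and
three queries, with these CTRs:
\begin{center}
\begin{tabular}{lccc}
 & $q_1$ & $q_2$ & $q_3$\\
volume & $\sqrt R$ & $1$ & $1$\\ \hline
advertiser 1, value $1$ & $1/R$ & $1$ & \\
advertiser 2, value $2/\sqrt R$ & & $1$ & $1$
\end{tabular}
\end{center}
Suppose both bid their values. They always win $q_1$ and $q_3$
respectively. Self-calibration therefore forces $f_2=1$ and
\[
 f_1\le\frac{1/\sqrt R+1}{\sqrt R+1}=\frac1{\sqrt R}.
\]
So advertiser 2 wins $q_2$. The value generated is $5/\sqrt R$, while
$\OPT\ge1$.

\paragraph{Q1: Equilibria exist}

\begin{theorem}\label{thm:exist}
For every continuous weighting, every instance has an equilibrium.
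\end{theorem}

\begin{proof}
By Berge's theorem, the convex hull of an advertiser's optimal plans is a
nonempty, compact-valued, upper hemicontinuous function of the prices. By
\eqr{crude}, an optimal plan has $S\le RV$, and $V$ is bounded. So there is
a number $\bar s$ such that any query priced at $\bar s$ has total demand
less than $1$, whatever the other prices are.

Map each pair $(\bar x,s)$, with prices in $[0,\bar s]$, to the following
set of pairs $(\bar x',s')$. Each advertiser's part of $\bar x'$ lies in
the convex hull of her optimal plans at $s$. Each $s'_q$ maximizes
$s'_q(\sum_{i\text{ on }q}\bar x_i-1)$ over $[0,\bar s]$. Kakutani's
theorem gives a fixed point. There, demand above $1$ would force
$s_q=\bar s$, which is impossible, and demand below $1$ forces $s_q=0$.
\end{proof}

\subsection{Q2: The Efficiency of Equilibria}

The following is our main result. Standard calibration is the case
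$\gamma=0$.

\begin{theorem}\label{thm:main}
Fix $\gamma\in[0,1)$ and let $w(c)=c^\gamma$. As $R\to\infty$,
\[
 \Gamma_w(R)=(1-\gamma+o(1))\,\frac{\ln R}{\ln\ln R}.
\]
The lower bound holds for every equilibrium of an instance on which some
uncalibrated prediction map is fully efficient with truthful bids.
\end{theorem}

The upper bound has to overcome both sides of \eqr{crude}. A winner may pay
much less than the price of her impressions, so she might block valuable
ads cheaply. A loser may have to pay much more than the price, so she might
stay out even when prices are low. The next two lemmas deal with these in
turn. The first shows that an optimizing advertiser never occupies
impressions priced far above the value she creates.

\begin{lemma}\label{lem:cover}
Let $w(c)=c^\gamma$ with $\gamma\in[0,1]$. Every optimal plan has
$S\le2V$.
\end{lemma}

\begin{proof}
If $M=0$ then $S=0$. Otherwise $A,B>0$, and $\Pay=MA/B$ is differentiable
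in $y$. If $y_i>0$ the advertiser is free to decrease $y_i$, so
\[
 vr_i\;\ge\;\frac{\partial\Pay}{\partial y_i}
 =\frac{r_ic_i}{f}+\Pay\,\frac{w_i}{A}-\Pay\,\frac{r_iw_i}{B}.
\]
Drop the middle term and multiply by $f/r_i$. Since $f/B=1/A$, this gives
$c_i\le vf+\Pay\,w_i/A$. Hence
\[
 c_i\le\min\{c_i,vf\}+\Pay\,\frac{w_i}{A}
 \le(vf)^{1-\gamma}w_i+\Pay\,\frac{w_i}{A}.
\]
Multiplying by $y_i$ and summing,
\begin{equation}\label{eq:S}
 S\le(vf)^{1-\gamma}A+\Pay .
\end{equation}
Let $P=\sum_iy_ir_i=V/v$. Since $\Pay\le V$, we have
$M=f\,\Pay\le vfP$. By Jensen's inequality,
\[
 fA=B=\sum_iy_ir_ic_i^\gamma\le P\,(M/P)^\gamma\le P\,(vf)^\gamma .
\]
So the first term in \eqr{S} is at most $vP=V$, and so is the second.
\end{proof}

The second lemma shows that an advertiser can always profit from cheap
impressions, provided she keeps to ads with similar errors.

\begin{lemma}\label{lem:band}
Let $w(c)=c^\gamma$ with $\gamma\in[0,1]$. Suppose that every ad won by a
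plan has $s_i\le\delta vp_i$, and that the numbers $r_i^{1-\gamma}$ of these
ads are within a factor $\Lambda$ of each other. Then
$\Pay\le\delta\Lambda V$.
\end{lemma}

\begin{proof}
We may assume $M>0$. Let $r_-$ and $r_+$ be the smallest and largest $r_i$
among the ads won. These ads have $c_i\le\delta vr_i$. Therefore
\[
 \frac MB\le\max_{i:\,y_i>0}c_i^{1-\gamma}\le(\delta vr_+)^{1-\gamma},
 \qquad
 A\le(\delta v)^\gamma\sum_iy_ir_i^\gamma
  \le(\delta v)^\gamma r_-^{\gamma-1}\,\frac Vv .
\]
The product of the two bounds is $\delta(r_+/r_-)^{1-\gamma}V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=\ln R$ and $\ell=\ln\ln R$. For $\Lambda>1$ let
\[
 J=1+\left\lfloor\frac{(1-\gamma)L}{\ln\Lambda}\right\rfloor .
\]

\emph{Upper bound.} Fix an equilibrium and $\eta\in(0,1)$, and put
$\delta=\eta/\Lambda$. Split each advertiser's ads into $J$ bands, in each
of which $r_i^{1-\gamma}$ varies by a factor of at most $\Lambda$. For each
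band, consider the plan that fully buys the ads in that band with
$s_i\le\delta v_ip_i$, and nothing else. By Lemma~\ref{lem:band}, its
utility is at least $1-\eta$ times its value. The equilibrium utility $u_a$
is at least the utility of each of these $J$ plans, so
\[
 \frac{Ju_a}{1-\eta}
 \ge\sum_{i\text{ of }a:\ s_i\le\delta v_ip_i}m_iv_ip_i
 \ge\sum_{i\text{ of }a}m_i\Bigl(v_ip_i-\frac{s_i}{\delta}\Bigr)^{+}.
\]
Sum over advertisers, and on the right keep only the most valuable ad of
each query. Since $\sum_au_a\le\EV$,
\[
 \frac{J}{1-\eta}\,\EV\ge\OPT-\frac1\delta\sum_qm_qs_q .
\]
By \eqr{clear} and Lemma~\ref{lem:cover}, $\sum_qm_qs_q\le2\,\EV$. Thus
\begin{equation}\label{eq:upper}
 \Gamma_w(R)\le\frac{J}{1-\eta}+\frac{2\Lambda}{\eta}.
\end{equation}
For large $R$, take $\Lambda=L/\ell^3$ and $\eta=1/\ell$. The first term is
$(1-\gamma+o(1))L/\ell$, and the second is $2L/\ell^2$.

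\emph{Lower bound.} We use an elementary inequality. Let $x_j\in[0,1]$ have
sum $Y>0$, and let $h_j>0$ satisfy $h_{j+1}\ge\Lambda h_j$. Then
\begin{equation}\label{eq:pairs}
 \frac1Y\Bigl(\sum_jx_jh_j\Bigr)\Bigl(\sum_j\frac{x_j}{h_j}\Bigr)
 \ge\frac\Lambda Y\sum_{j<k}x_jx_k
 =\frac{\Lambda}{2Y}\Bigl(Y^2-\sum_jx_j^2\Bigr)
 \ge\frac\Lambda2(Y-1).
\end{equation}

Now take $\Lambda=L$ and $\theta=(J\Lambda)^{-1/2}$. Then
$J=(1-\gamma+o(1))L/\ell$, so $\theta J\to0$ and
$\theta\Lambda\to\infty$. The instance has queries $j=0,\dots,J-1$. One
main advertiser, of value $1$, has an ad on query $j$ with $g_j=1$ and
$p_j=\Lambda^{-j/(1-\gamma)}$. Query $j$ has volume $1/p_j$ and a rival of
value $\theta p_j$. The spread is at most $R$, and $\OPT=J$. Predicting $1$
for every ad achieves $\OPT$ with truthful bids.

Fix any equilibrium and any nonempty plan $x$ in the main advertiser's
lottery. Its value is $Y=\sum_jx_j$. If $s_j<\theta p_j$, the rival takes
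all of query $j$. So $s_j\ge\theta p_j$ whenever $x_j>0$. Using this, and
Jensen's inequality twice,
\begin{align}
 \Pay
 &=\frac{\bigl(\sum_jx_js_j\bigr)\bigl(\sum_jx_js_j^\gamma/p_j\bigr)}
        {\sum_jx_js_j^\gamma}
 \ge\Bigl(\frac1Y\sum_jx_js_j\Bigr)^{1-\gamma}
     \sum_j\frac{x_js_j^\gamma}{p_j}\notag\\
 &\ge\theta\Bigl(\frac1Y\sum_jx_jp_j\Bigr)^{1-\gamma}
     \sum_jx_jp_j^{\gamma-1}
 \ge\frac\theta Y\Bigl(\sum_jx_j\Lambda^{-j}\Bigr)
     \Bigl(\sum_jx_j\Lambda^{j}\Bigr).\label{eq:lower}
\end{align}
By \eqr{pairs}, $Y\ge\Pay\ge\theta\Lambda(Y-1)/2$. Hence
$Y\le(1-2/(\theta\Lambda))^{-1}=1+o(1)$. The rivals generate at most
$\theta J=o(1)$ in total. So $\OPT/\EV\ge(1-o(1))J$.
\end{proof}

\subsection{The Second-Price Game}\label{sec:game}

For standard calibration, the bound also holds in the auction itself,
without market-clearing prices or exact knowledge of the CTRs.

An advertiser who sees her correction can hold her scores fixed by
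rescaling her bids. The ads shown then do not depend on the corrections,
and recalibration reaches a fixed point in one step. We therefore let a
strategy assign each of her ads a score $\sigma_i\ge0$, or withdraw it. On
each query the highest score wins, with ties broken uniformly. The winner's
price is the highest other score, or $0$ if there is none. This determines
each advertiser's plan, correction $f$ and utility. Her bids are
$\sigma_i/(fg_i)$.

Suppose advertisers have estimates $e_i$ with $e_i\le p_i\le\kappa e_i$. Fix
$\Lambda>1$ and $\eta\in(0,1)$, and let
$J=1+\lfloor\ln(\kappa R)/\ln\Lambda\rfloor$. Each advertiser can split her
ads into $J$ bands, in each of which $e_i/g_i$ varies by a factor of at
most $\Lambda$. A \emph{band strategy} uses the scores
$\sigma_i=\eta ve_i/\Lambda$ on one band and withdraws all other ads.

\begin{theorem}\label{thm:game}
Under standard calibration, consider any distribution over strategy
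profiles in which no winning bid exceeds its advertiser's value. Suppose
advertiser $a$ would gain at most $\eps_a$ in expectation by switching to
any fixed band strategy. Then the expected value generated satisfies
\[
 \OPT\le\Bigl(\frac J{1-\eta}+\frac{\kappa\Lambda}{\eta}\Bigr)\EV
 +\frac J{1-\eta}\sum_a\eps_a .
\]
If $\kappa=(\ln R)^{o(1)}$, then for suitable $\Lambda$ and $\eta$ the
coefficient of $\EV$ is $(1+o(1))\ln R/\ln\ln R$. This is tight, even for
pure Nash equilibria.
\end{theorem}

\begin{proof}
Fix a profile and let $s_q^*$ be the highest score on $q$, or $0$ if there
is none. A winning score is at most $vfg_i$, and standard calibration gives
$f\sum_iy_i=\sum_iy_ir_i$. So $\sum_qm_qs^*_q$ is at most the value
generated by the profile.

Suppose one advertiser switches to a band strategy and wins something. Her
correction is an average of ratios $p_j/g_j\ge e_j/g_j$ from the band. So
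$f\ge e_i/(\Lambda g_i)$ for each $i$ in the band. Her bids are therefore
at most $\eta v$, and her utility is at least $1-\eta$ times her value.
She wins ad $i$ of the band outright if $s_i^*<\eta vp_i/(\kappa\Lambda)$.
Hence the utilities of her $J$ band strategies sum to at least
\[
 (1-\eta)\sum_{i\text{ of }a}
 m_i\Bigl(v_ip_i-\frac{\kappa\Lambda}{\eta}s^*_i\Bigr)^+ .
\]
Taking expectations and summing over advertisers as before,
\[
 \frac J{1-\eta}\Bigl(\EV+\sum_a\eps_a\Bigr)
 \ge\OPT-\frac{\kappa\Lambda}{\eta}\,\EV .
\]
For the asymptotic bound take $\Lambda=L/(\kappa\ell^3)$ and $\eta=1/\ell$.

For tightness use the lower-bound instance of Theorem~\ref{thm:main} with
$\gamma=0$. Let the rivals bid their values, which is dominant for them.
The main advertiser's possible plans have $x_j\in\{0,\frac12,1\}$. Those
with nonnegative utility have $Y\le1+o(1)$, and hence $Y\le1$ for large
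$R$. By \eqr{lower} and Cauchy--Schwarz, $\Pay\ge\theta Y$. So her utility
is at most $1-\theta$. She attains this by bidding her value on query $0$
alone. This is a Nash equilibrium with $\EV\le1+\theta J$, where $\theta$
and $J$ are the parameters of that instance.
\end{proof}

Band strategies never overbid. So the hypotheses hold, with $\eps_a\to0$,
for the empirical play of advertisers who run a no-regret algorithm over
their band strategies and any finite set of other strategies that never
overbid.

\section{Necessary and Sufficient Conditions}\label{sec:cond}

We now answer Q3 for all weightings under \one. Table~\ref{tab:results}
collects the resulting rates.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Weighting $w(c)$ & Worst-case ratio $\Gamma_w(R)$ & \\ \hline
$c^\gamma$, $\gamma<0$ & between $R/8$ and $R^2$ & Thm~\ref{thm:class}\\
$1$ (standard) & $(1+o(1))\ln R/\ln\ln R$ & Thm~\ref{thm:main}\\
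$c^\gamma$, $0<\gamma<1$ & $(1-\gamma+o(1))\ln R/\ln\ln R$
  & Thm~\ref{thm:main}\\
$c$ (spend) & $1$ & Thm~\ref{thm:class}\\
$c^\gamma$, $\gamma>1$ & between $R/8$ and $R^2$ & Thm~\ref{thm:class}\\
\hline
\end{tabular}
\end{center}
\caption{Efficiency of price-taking equilibria under \one. For $\gamma<0$
the value $w(0)$ is arbitrary.}
\label{tab:results}
\end{table}

\begin{theorem}\label{thm:class}
Let $w$ be any weighting.
\begin{enumerate}
\item[(a)] $\sup_R\Gamma_w(R)<\infty$ if and only if there are
$k_1,k_2>0$ with $k_1c\le w(c)\le k_2c$ for all $c\ge0$.
\item[(b)] $\Gamma_w(R)=1$ for all $R$ if and only if $w(c)$ is
proportional to $c$.
\item[(c)] If $w(c)=c^\gamma$ on $(0,\infty)$ with $\gamma\notin[0,1]$,
then $R/8\le\Gamma_w(R)\le R^2$.
\end{enumerate}
\end{theorem}

We prove the upper bounds first, and then the lower bounds.

\subsection{Weightings that Imply Efficiency}

\begin{lemma}\label{lem:sandwich}
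If every plan has $S/\beta\le\Pay\le\beta S$, where $\beta\ge1$, then every
equilibrium has $\OPT\le\beta^2\,\EV$.
\end{lemma}

\begin{proof}
Let $\Rev=\sum_a\E[\Pay_a]$, so that $\Rev\le\EV$. Each advertiser could
buy the queries she receives in an optimal allocation. With \eqr{clear},
this gives
\[
 \EV-\Rev\ge\OPT-\beta\sum_qm_qs_q\ge\OPT-\beta^2\Rev .
\]
Hence $\OPT\le\EV+(\beta^2-1)\Rev\le\beta^2\,\EV$.
\end{proof}

By \eqr{crude} we can always take $\beta=R$, which gives the upper bound in
(c). If $k_1c\le w(c)\le k_2c$, then $k_1S\le A\le k_2S$ and
$k_1M\le B\le k_2M$. By \eqr{pay} we can take $\beta=k_2/k_1$. This proves
the ``if'' parts of (a) and (b).

In particular, spend calibration has $\Pay=S$. The game of
Section~\ref{sec:game} then becomes a separate second-price auction for the
impressions of each query. The scores $\sigma_i=vp_i$ are dominant, and the
outcome is efficient for every base predictor.

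\subsection{Negative Results}

The first obstruction arises when a small purchase can carry a large
weight. An advertiser can then buy a high correction and use it to occupy
impressions that are worth little to her.

\begin{lemma}\label{lem:pump}
Suppose there are $s_1\ge0$ and $s_2>0$ with
\[
 R\,w(s_2)\max\{s_1,s_2\}<s_2\,w(s_1).
\]
Then $\Gamma_w(R)\ge R/8$.
\end{lemma}

\begin{proof}
Let $\mu=w(s_2)/w(s_1)$ and $\eps=1/R$, so that
$\mu\max\{s_1,s_2\}<\eps s_2$. Take an advertiser of value $4s_2$ with
$g\equiv1$ and two ads. The first has volume $\mu$, CTR $1$ and price
$s_1$. The second has volume $1$, CTR $\eps$ and price $s_2$. Support these
prices with rivals. Her utility for a nonempty plan is
\[
 u(x)=4s_2(\mu x_1+\eps x_2)
 -(\mu s_1x_1+\eps s_2x_2)\,\frac{x_1+x_2}{x_1+\eps x_2}.
\]
We have $u(1,1)\ge4\eps s_2-2(\mu s_1+\eps s_2)>0$. Since $u$ is
homogeneous of degree one, an optimal plan has $x_1=1$ or $x_2=1$. When
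$x_1=1$, the fraction is at most $2$, and its derivative in $x_2$ is at
most $1$. So
\[
 \frac{\partial u}{\partial x_2}
 \ge4\eps s_2-2\eps s_2-(\mu s_1+\eps s_2)>0 .
\]
Every optimal plan therefore has $x_2=1$. The resulting equilibrium has
$\EV\le4\eps s_2+\mu\max\{4s_2,s_1\}<8\eps s_2$, while $\OPT\ge s_2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:class}]
For (c), apply Lemma~\ref{lem:pump} with $s_2=1$. Take $s_1>0$ small if
$\gamma<0$, and large if $\gamma>1$.

For (a), suppose $\Gamma=\sup_R\Gamma_w(R)$ is finite, and fix
$C>8\Gamma$. The hypothesis of Lemma~\ref{lem:pump} must fail for $R=C$.
Writing $h(s)=s/w(s)$, this means that
\begin{equation}\label{eq:quasi}
\begin{aligned}
 w(s)&\le C\,w(s') &&\text{for }0\le s<s',\\
 h(s)&\le C\,h(s') &&\text{for }0<s<s'.
\end{aligned}
\end{equation}

Suppose that $\sup h/\inf h=\infty$ on $(0,\infty)$. Fix an integer
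$n>3\Gamma$, and let $\theta=1/n$ and $\Lambda=4Cn$. Choose positive
$s_1,\dots,s_n$ such that $h_j=h(s_j)$ satisfies
$h_{j+1}\ge\Lambda h_j$. By \eqr{quasi} the $s_j$ are increasing.

Take an advertiser of value $s_n/\theta$ with $g\equiv1$. Her ad $j$ has
CTR $s_j/s_n$, volume $\theta/s_j$ and price $s_j$. Support these prices
with rivals. Each query is worth $1$ to her and $\theta$ to its rival, so
$\OPT=n$. A nonempty plan has value $Y=\sum_jx_j$ and, with $w_j=w(s_j)$,
\[
 \Pay=\theta\,\frac{\sum_jx_jw_jh_j}{\sum_jx_jw_j}\,\sum_j\frac{x_j}{h_j}.
\]
Let $\tilde w_j=\max_{k\le j}w_k$. By \eqr{quasi},
$w_j\le\tilde w_j\le Cw_j$. Both $\tilde w_j$ and $h_j$ are nondecreasing,
so Chebyshev's sum inequality gives
\[
 \frac{\sum_jx_jw_jh_j}{\sum_jx_jw_j}
 \ge\frac1C\,\frac{\sum_jx_j\tilde w_jh_j}{\sum_jx_j\tilde w_j}
 \ge\frac1{CY}\sum_jx_jh_j .
\]
By \eqr{pairs}, $\Pay\ge\theta\Lambda(Y-1)/(2C)=2(Y-1)$. An optimal plan
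therefore has $Y\le2$, and the resulting equilibrium has
$\EV\le2+\theta n=3$. This contradicts $n>3\Gamma$.

So $k_1s\le w(s)\le k_2s$ on $(0,\infty)$ for some $k_1,k_2>0$. Finally,
$w(0)\le Ck_2s$ for all $s>0$ by \eqr{quasi}, so $w(0)=0$.

For (b), suppose every equilibrium is efficient. Then $w(0)=0$ by (a).
Take an advertiser with $g\equiv1$ and two ads of unit volume, with CTRs
$p_1\ne p_2$ and any supported prices $s_1,s_2>0$. Let $U(v)$ be her
optimal utility when her value is $v$. This function is convex, it tends to
$0$ as $v\to0$, and the number of clicks in an optimal plan is a
subgradient.

For $v\notin\{s_1/p_1,s_2/p_2\}$, efficiency forces her optimal plan to buy
exactly the ads with $vp_i>s_i$. Integrating, as in Myerson's payment
identity~\cite{myerson}, gives $U(v)=\sum_i(vp_i-s_i)^+$. Taking $v$ large
shows that buying both ads costs $s_1+s_2$. By \eqr{pay},
\begin{align*}
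 0&=(p_1s_1+p_2s_2)(w_1+w_2)-(s_1+s_2)(p_1w_1+p_2w_2)\\
  &=(p_1-p_2)(s_1w_2-s_2w_1).
\end{align*}
Hence $w(s_1)/s_1=w(s_2)/s_2$.
\end{proof}

\subsection{Q4: Spend Calibration Online}

So far, corrections have been computed exactly in a steady state. A real
correction is learned from clicks, and an advertiser might exploit it by
timing her purchases. For spend calibration this gain can be kept
logarithmic in the horizon.

Consider one advertiser, with $g\equiv1$. Fix an arbitrary sequence of
auctions $t=1,\dots,T$, with prices $s_t\in[0,1]$ and CTRs
$p_t\ge p_0>0$. The platform chooses a step size $\alpha\in(0,1]$ and keeps
a balance, starting from $D_1=0$. Before auction $t$ it announces the
prediction
\[
 f_t=\frac1{1+\alpha D_t}.
\]
If she loses, the balance is unchanged. If she wins, a click
$\xi_t\in\{0,1\}$ occurs with probability $p_t$ given the past. She pays
$\xi_ts_t/f_t$, and
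\[
 D_{t+1}=D_t+\frac{s_t}{f_t}\,(f_t-\xi_t).
\]
Thus the balance is her cumulative calibration error, weighted by cost per
click. For $\alpha=1$ and $s_t\equiv1$ it counts the impressions since the
last click, as in~\cite{ijmt}.

\begin{theorem}
Under any bidding strategy, $D_{T+1}\ge0$ and
\[
 \E[D_{T+1}]\le\Delta:=\frac2{\alpha p_0}+1+\frac4{p_0}\ln(T+1).
\]
Consequently, bidding $vp_t/f_t$ in every auction is within $\Delta$ of the
best expected total utility of any strategy.
\end{theorem}

\begin{proof}
A win without a click adds $s_t$ to the balance, and a click multiplies it
by $1-\alpha s_t$. So the balance stays nonnegative.

Let $\lambda=p_0/4$ and $\bar D=2/(\alpha p_0)$. Suppose $D_t\ge\bar D$ and
she wins. A click then lowers the balance by at least $2s_t/p_0$. So the
conditional expectation of $e^{\lambda(D_{t+1}-D_t)}$ is at most
\[
 1+(e^{\lambda s_t}-1)-p_0(1-e^{-s_t/2})
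 \le1+\frac{p_0s_t}3-\frac{p_0s_t}3=1 .
\]
If instead $D_t<\bar D$, then $D_{t+1}\le\bar D+1$. In all cases,
\[
 \E[e^{\lambda D_{t+1}}]\le\E[e^{\lambda D_t}]+e^{\lambda(\bar D+1)} .
\]
Hence $\E[e^{\lambda D_{T+1}}]\le(T+1)e^{\lambda(\bar D+1)}$, and Jensen's
inequality gives the bound on $\E[D_{T+1}]$.

Her total payment is $\sum_{t\text{ won}}s_t-D_{T+1}$. So her expected
utility is
\[
 \E\Bigl[\sum_{t\text{ won}}(vp_t-s_t)\Bigr]+\E[D_{T+1}].
\]
The bids $vp_t/f_t$ maximize the first term, and the second always lies in
$[0,\Delta]$.
\end{proof}

\section{Discussion and Future Work}

With fixed bids, information that the predictor lacks is an obstacle to
combining calibration with efficiency. When advertisers hold that
information, calibration rewards them for acting on it. Standard
calibration does this well enough to reduce the worst-case loss from
polynomial to sublogarithmic in $R$. This compares worst cases, and does
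not say that strategic bidding helps on every instance. Spend calibration
removes the loss, using one number per advertiser.

Our assumptions differ from those of~\cite{mm}, and our results do not
replace theirs. The base predictor may be shared, but the final correction
may not. An advertiser with no influence on a pooled correction has no
reason to depart from truthful bidding, and then the counterexamples
of~\cite{mm} stand. Our bounds are also of little use if advertisers know
no more about their CTRs than the predictor does.

It would be useful to know how the guarantees degrade when small
advertisers' corrections are shrunk toward a pooled value. Another question
concerns advertisers whose estimates are accurate only on average, with
errors that are correlated with prices. Spend calibration then yields a
second-price auction with interdependent values, and it is not clear that
it remains the best weighting.

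\begin{thebibliography}{99}\itemsep 0pt

\bibitem{mm} H.~B. McMahan and O.~Muralidharan. On calibrated predictions
for auction selection mechanisms. arXiv:1211.3955, 2012.

\bibitem{aay} N.~Agarwal, S.~Athey, and D.~Yang. Skewed bidding in
pay-per-action auctions for online advertising. \emph{American Economic
Review}, 99(2), 2009.

\bibitem{aumann} R.~J. Aumann. Existence of competitive equilibria in
markets with a continuum of traders. \emph{Econometrica}, 34(1), 1966.

\bibitem{bdpz} D.~Bergemann, P.~D\"utting, R.~Paes Leme, and S.~Zuo.
Calibrated click-through auctions: An information design approach.
arXiv:2105.09375, 2021.

\bibitem{gsp} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos,
M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos. Bounding the
inefficiency of outcomes in generalized second price auctions.
\emph{Journal of Economic Theory}, 156, 2015.

\bibitem{du} Z.~Du, W.~Tang, Z.~Wang, and S.~Zhang. Optimal calibrated
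signaling in digital auctions. arXiv:2507.17187, 2025.

\bibitem{gm} A.~Goel and K.~Munagala. Hybrid keyword search auctions. In
\emph{WWW}, 2009.

\bibitem{ijmt} N.~Immorlica, K.~Jain, M.~Mahdian, and K.~Talwar. Click
fraud resistant methods for learning click-through rates. In \emph{WINE},
2005.

\bibitem{js07} P.~Jehiel and D.~Samet. Valuation equilibrium.
\emph{Theoretical Economics}, 2(2), 2007.

\bibitem{js26} P.~Jehiel and A.~Satpathy. Learning to choose with
categories: Theory and an application to algorithmic prominence.
arXiv:2412.09321, version of December 2026.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics
of Operations Research}, 6(1), 1981.

\bibitem{nsv} H.~Nazerzadeh, A.~Saberi, and R.~Vohra. Dynamic
cost-per-action mechanisms and applications to online advertising. In
\emph{WWW}, 2008.

\bibitem{perdomo} J.~C. Perdomo. Revisiting the predictability of
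performative, social events. arXiv:2503.11713, 2025.

\bibitem{rough} T.~Roughgarden. Intrinsic robustness of the price of
anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\bibitem{st} V.~Syrgkanis and \'E.~Tardos. Composable and efficient
mechanisms. In \emph{STOC}, 2013.

\end{thebibliography}

\end{document}
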